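# Minimax State-Dependent Prices for Control: The Noisy Linear-Quadratic Case with a Private Follower Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a leader can regulate a noisy linear system through a myopic follower when she must fix the incentive without knowing his quadratic input cost $R$. The incentive pays an arbitrary state-dependent price per unit of input. Its steady-state cost is compared with that of the best price for the true $R$.

Consider a scalar continuous-time system that is stable or integrating, driven by white noise, and regulated to an equilibrium. Every bilinear incentive has an unbounded worst-case ratio. We show that the smallest ratio over all prices is exactly $2\sqrt3\,\Gamma(3/4)/\Gamma(1/4)\approx1.171$, and that a cubic price attains it. The same constant is the limiting value for the noisy discrete-time integrator with $R\in[R_0,\kappa R_0]$ and $1\ll\kappa\ll R_0$.

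For $n$ continuous-time integrators with isotropic noise and state cost and a private cost matrix, a cubic price achieves a ratio of about $0.676\sqrt{n+2}$. This is optimal among gradients of $C^2$ potentials whose Hessian is positive definite away from a minimum at the origin. Without this restriction, every price has ratio at least $n^{1/3}/21$.

## I. Introduction

A system operator (the *leader*) who buys control effort from an independent provider (the *follower*) rarely knows what that effort costs. If the payment rule is written into a long-term contract, she cannot learn the cost first and adjust the rule afterwards. One rule must serve for every follower she might face.

### Bilinear vs. Nonlinear Prices

Matt, Bolognani, and Dörfler [1] call such fixed rules *functional incentives*. They analyze bilinear incentives, whose price per unit of input is proportional to the tracking error, for noise-free linear systems and a myopic follower with cost $u^\top Ru$.

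Their scalar long-horizon results separate two cases. If the reference is not an equilibrium, the optimal slope of the price does not depend on $R$, provided that it is stabilizing [1, Prop. 3]. For an integrator, the optimal slope grows like $\sqrt R$ [1, Prop. 4]. The first result suggests that private costs need not be an obstacle. We determine how far this extends to persistent random disturbances when the price may be any function of the state.

A linear price is then far from optimal: for a noisy integrator with $R$ known up to a factor $\kappa$, it loses a factor of order $\kappa^{1/4}$. However, the size of the error carries information about $R$. Under optimal regulation the error is of order $R^{1/4}$, and at that amplitude a *cubic* price has a slope of the required order $\sqrt R$. The loop therefore selects a suitable gain without any update by the leader. Most of our work goes into lower bounds, which limit how well other prices can use this information.

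### Other Related Work

*a) Incentives under private information:* Adaptive schemes estimate the follower's preferences and revise the incentive [2]. Recent results give regret guarantees for repeated games [3], for linear-quadratic dynamic games [4], and under manipulation by the follower [5]. Başar and Cansever [6] construct fixed incentives that are insensitive to cost variations around nominal values. Our incentive is never revised, and there is no nominal cost.

*b) Procurement without priors:* Bergemann, Heumann, and Morris [7] find optimal competitive ratios for static procurement from a seller with unknown cost. We use the same type of criterion. We also share their device of averaging against a power law whose exponent approaches the limit of integrability. In our problem the payment rule additionally determines the distribution of the state on which it is evaluated.

*c) Control with an unknown gain:* To the leader, $R^{-1}$ acts as an unknown input gain. Luo and Miller [8] approach LQR performance for uncertain first-order systems by alternating estimation and control. Carruth [9] achieves a bounded competitive ratio over a finite horizon for a noisy scalar system with unknown gain. These controllers use past observations, which a fixed price cannot do.

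### Contributions

All results concern a myopic follower, Gaussian noise of known intensity, and steady-state cost. Let

$$\gamma=\frac{2\,\Gamma(3/4)}{\Gamma(1/4)}=0.67597\ldots,\qquad c_n=\gamma\sqrt{n+2}.$$

- **Multi-dimensional analysis.** For fully actuated continuous-time systems with isotropic noise and state cost, we establish the following (Section III-A):
  1. For integrators, one cubic price is within a factor $c_n$ of the informed optimum for every $R\succ0$.
  2. For integrators, no convex-gradient price (defined in Section III) does better.
  3. For every system matrix, every price loses a factor of at least $n^{1/3}/21$.

- **Scalar analysis.** Among all prices, we establish the following (Section III-B):

  4. For every stable or integrating system regulated to an equilibrium, the minimax ratio is exactly $c_1=1.1708\ldots$. The optimal cubic price does not depend on the pole.
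  5. For the discrete-time integrator of [1] with added noise, the minimax ratio over $R\in[R_0,\kappa R_0]$ tends to $c_1$ as $\kappa\to\infty$ and $R_0/\kappa\to\infty$.

## II. Problem Setup

We use a continuous-time version of the model in [1] with process noise, and return to discrete time in Section III-B. The tracking error $x\in\mathbb R^n$ obeys

$$dx=(Fx+u)\,dt+dw, \tag{1}$$

where $u\in\mathbb R^n$ is the follower's input and $w$ is a standard Brownian motion. A *price* is a locally bounded Borel map $\pi:\mathbb R^n\to\mathbb R^n$. The leader pays $p(x,u)=-\pi(x)^\top u$ per unit of time and also bears the cost $|x|^2$. Linear maps $\pi$ give the bilinear incentives of [1].

**Assumption 1** (Myopic Follower with Private Cost). *At each instant the follower maximizes $p(x,u)-u^\top Ru$. The matrix $R\succ0$ is constant and unknown to the leader.*

The best response and the leader's running cost are

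$$u=-\tfrac12R^{-1}\pi(x),\qquad \ell(x)=|x|^2+\tfrac12\pi(x)^\top R^{-1}\pi(x). \tag{2}$$

A *steady state* is a probability law with $\mathbb E\,\ell<\infty$ such that

$$\mathbb E\big[\Delta\phi+(2Fx-R^{-1}\pi)^\top\nabla\phi\big]=0 \tag{3}$$

for all $\phi\in C_c^2$. There is at most one [10, Ch. 4]. We set $J(\pi,R)=\mathbb E\,\ell$, and $J(\pi,R)=\infty$ if there is no steady state.

By a cutoff argument, (3) extends to all $C^2$ functions with bounded Hessian. If $\pi$ is a polynomial and all moments are finite, polynomial growth of the Hessian suffices.

The informed optimum and the *competitive ratio* are

$$J^\star(R)=\inf_\pi J(\pi,R),\qquad \mathcal C(\pi)=\sup_{R\succ0}\frac{J(\pi,R)}{J^\star(R)}.$$

Measuring the state in units of $\lambda$ and time in units of $\lambda^2$ transforms the data as

$$(F,\;R,\;\pi)\;\longmapsto\;\big(\lambda^2F,\;\lambda^{-4}R,\;\lambda^{-3}\pi(\lambda\,\cdot)\big). \tag{4}$$

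This divides $J$ and $J^\star$ by $\lambda^2$ and preserves the competitive ratio.

## III. The Linear-Quadratic Case with Nonlinear Prices

A leader who knows $R$ solves an LQR problem with input weight $2R$. Our benchmark is therefore the optimal bilinear incentive.

**Lemma 1** (Informed Optimum). *Let $P\succ0$ solve $F^\top P+PF-\frac12PR^{-1}P+I=0$. Then $J^\star(R)=\operatorname{Tr}P$, attained by $\pi(x)=Px$. If $F=0$, then $J^\star(R)=\sqrt2\operatorname{Tr}R^{1/2}$.*

*Proof.* Taking $\phi=x^\top Px$ in (3) gives $J=\operatorname{Tr}P+\frac12\mathbb E[(\pi-Px)^\top R^{-1}(\pi-Px)]$. The price $Px$ induces the stabilizing LQR feedback. If $F=0$, then $P=(2R)^{1/2}$. ∎

We call $\pi$ a *convex-gradient price* if $\pi=\nabla V$, where $V\in C^2$, $V(0)=0$, $\nabla V(0)=0$, and $\nabla^2V(x)\succ0$ for $x\ne0$. This class contains every informed optimum. It also contains the *cubic price*

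$$\pi^\circ(x)=\frac{2}{n+2}\,|x|^2x .$$

For $F=0$, a convex-gradient price with a steady state satisfies

$$J(\pi,R)=\mathbb E\big[|x|^2+\tfrac12\Delta V\big]. \tag{5}$$

To see this, let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Using (3) with $\nabla\phi=\chi(V/L)\nabla V$ gives

$$\mathbb E[\chi(V/L)\,\Delta V]+L^{-1}\mathbb E[\chi'(V/L)\,|\pi|^2]=\mathbb E[\chi(V/L)\,\pi^\top R^{-1}\pi].$$

As $L\to\infty$, the middle term vanishes and the other two converge monotonically.

### A. The multi-dimensional case

**Proposition 1** (Guarantee of the Cubic Price). *If $F=0$, then $J(\pi^\circ,R)\le c_nJ^\star(R)$ for every $R\succ0$. For $n=1$, equality holds for every $R$.*

*Proof.* Let $\theta=2/(n+2)$. The inner product of the drift with $x$ is at most a negative multiple of $|x|^4$, so a steady state exists and has all moments. The potential $V=\theta|x|^4/4$ has $\Delta V=2|x|^2$. Hence $J=2\,\mathbb E|x|^2$ by (5).

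Rotate coordinates so that $R=\operatorname{diag}(r_1,\dots,r_n)$, and fix $i$. Let $U(y)=\theta y^4/(4r_i)$. The density proportional to $e^{-U}$ has second moment $m_i=\gamma\sqrt{r_i/\theta}$. Define $\phi$ by

$$\phi'(y)=2e^{U(y)}\int_y^\infty(s^2-m_i)\,e^{-U(s)}\,ds .$$

Then $\phi'$ is odd and bounded, $y\phi'(y)\ge0$, and $\phi''-U'\phi'=2(m_i-y^2)$. Apply (3) to $\phi(x_i)$ and use $|x|^2\ge x_i^2$:

$$0=\mathbb E\Big[\phi''(x_i)-\frac\theta{r_i}|x|^2x_i\,\phi'(x_i)\Big]\le2\,(m_i-\mathbb E x_i^2).$$

Summing over $i$ gives $J\le2\gamma\theta^{-1/2}\operatorname{Tr}R^{1/2}=c_nJ^\star(R)$. For $n=1$, the only inequality used is an equality. ∎

This guarantee does not depend on the size or the condition number of $R$. We next show that its constant cannot be improved among convex-gradient prices. The hard followers have one expensive direction, with unknown orientation and unknown cost.

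**Proposition 2** (Exact Lower Bound, Convex-Gradient Prices). *If $F=0$, every convex-gradient price has $\mathcal C(\pi)\ge c_n$.*

*Proof.* The case $n=1$ is contained in Proposition 4. Let $n\ge2$ and $c=\mathcal C(\pi)<\infty$.

*Step 1: Geometry of the level sets.* The potential $V$ is strictly convex and grows at least linearly. For a unit vector $v$ and $\tau>0$, let $X(v,\tau)$ maximize $v^\top x$ over $\{V\le\tau\}$. Let $H=v^\top X$ be the support function. Then

$$V(X)=\tau,\qquad \nabla V(X)=q\,v,\qquad q>0. \tag{6}$$

Since $M=\nabla^2V(X)\succ0$, the implicit function theorem shows that $X$ and $q$ are $C^1$. Both $H$ and $q$ tend to $0$ as $\tau\to0$. As $\tau\to\infty$, we have $H\to\infty$ and $H=O(\tau)$.

Differentiating (6) in $\tau$ gives $H_\tau=1/q$ and $MX_\tau=q_\tau v$. Thus $H_\tau=q_\tau\,v^\top M^{-1}v$, and so $0<q_\tau\le H_\tau\,v^\top Mv$.

Differentiating (6) along the sphere shows that the derivative $X_v$ maps $v^\perp$ to itself. It satisfies $M_\perp X_v=qI$, where $M_\perp$ is the compression of $M$ to $v^\perp$. Hence $X_v\succ0$ and $H_\tau\operatorname{Tr}M_\perp=\operatorname{Tr}X_v^{-1}\ge(n-1)^2/\operatorname{Tr}X_v$. Adding the two estimates gives

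$$H_\tau\,\Delta V(X)\ \ge\ q_\tau+\frac{(n-1)^2}{\operatorname{Tr}X_v}. \tag{7}$$

*Step 2: One expensive direction.* Fix $v$ and $\beta>0$. Take $R=\beta^{-1}vv^\top+\varepsilon(I-vv^\top)$ and let $\varepsilon\to0$. Then $\limsup J\le c\sqrt{2/\beta}$, so a subsequence of the steady states converges weakly to a law $\mu$.

Write $y=v^\top x$ and $\pi_\perp=(I-vv^\top)\pi$. Since $\mathbb E|\pi_\perp|^2\le2\varepsilon J$, the law $\mu$ is carried by the curve

$$\{\pi_\perp=0\}=\{0\}\cup\{X(\pm v,\tau):\tau>0\}.$$

This curve is parametrized by $y=\pm H(\pm v,\tau)\in\mathbb R$, and along it $dV/dy=v^\top\pi$.

For $\phi'\in C_c^\infty(\mathbb R)$, equation (3) reads $\mathbb E[\phi''(y)-\beta\,v^\top\pi\,\phi'(y)]=0$. This passes to the limit because $\pi$ is continuous and $\mathbb E(v^\top\pi)^2$ stays bounded. Under $\mu$, the variable $y$ therefore has density proportional to $e^{-\beta V}$.

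The integrand in (5) is continuous and nonnegative, so its mean under $\mu$ is at most $c\sqrt{2/\beta}$. With $|X|\ge H$, this yields

$$\sum_{\pm v}\int_0^\infty e^{-\beta\tau}\big(H^2+\tfrac12\Delta V(X)\big)H_\tau\,d\tau\ \le\ c\sqrt{2/\beta}\,\sum_{\pm v}\int_0^\infty e^{-\beta\tau}H_\tau\,d\tau. \tag{8}$$

*Step 3: Averaging over directions.* Let $h(\tau)$ be the spherical mean of $H(\cdot,\tau)$, as in Minkowski symmetrization. By the divergence theorem on the sphere, the mean of $\operatorname{Tr}X_v$ is $(n-1)h$.

Insert (7) into (8). Apply the identity $\int e^{-\beta\tau}f'=\beta\int e^{-\beta\tau}f$ to the increasing functions $f=H$, $H^3$, and $q=1/H_\tau$, which vanish at $0$. Averaging over $v$ and using Jensen's inequality gives

$$\int_0^\infty e^{-\beta\tau}\Big[\frac{\beta h^3}{3}+\frac{\beta}{2h'}+\frac{n-1}{2h}\Big]d\tau\ \le\ c\sqrt{2\beta}\int_0^\infty e^{-\beta\tau}h\,d\tau. \tag{9}$$

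Let $L=\beta\int e^{-\beta\tau}h\,d\tau<\infty$. By (9) and Jensen's inequality, $L^3/3\le c\sqrt{2/\beta}\,L$. The right side of (9) is therefore at most a constant times $\beta^{-3/4}$.

*Step 4: Averaging over costs.* Fix $s>3/4$ and integrate (9) against $\beta^{s-1}e^{-\beta}\,d\beta$. By Step 3 the result is finite. Put

$$\eta=(1+\tau)^{-1/4}h,\qquad \zeta=(1+\tau)^{3/4}h'.$$

Let $\langle\cdot\rangle$ denote the mean under the density proportional to $(1+\tau)^{-s-1/4}$ on $(0,\infty)$. The integrated inequality is

$$\Gamma(s)\Big\langle\frac{s\eta^3}{3}+\frac{s}{2\zeta}+\frac{n-1}{2\eta}\Big\rangle\le c\sqrt2\,\Gamma(s+\tfrac12)\,\langle\eta\rangle .$$

Since $h(0^+)=0$, Tonelli's theorem gives $\langle\zeta\rangle=(s-\frac12)\langle\eta\rangle$. Apply Jensen's inequality to each term and divide by $\Gamma(s)\langle\eta\rangle$:

$$c\sqrt2\,\frac{\Gamma(s+\frac12)}{\Gamma(s)}\ \ge\ \frac s3\langle\eta\rangle^2+\frac{\frac{s}{s-1/2}+n-1}{2\langle\eta\rangle^2}\ \ge\ \sqrt{\frac{2s}3\Big(\frac{s}{s-1/2}+n-1\Big)} .$$

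Letting $s\downarrow3/4$ and using $\Gamma(5/4)=\Gamma(1/4)/4$ gives $c\ge c_n$. ∎

For a general price, the set $\{\pi_\perp=0\}$ can have many branches, and the cheap coordinates could act as a memory. A volume argument shows that the loss must still grow with the dimension.

We use two known results. First, suppose that a probability law satisfies $\mathbb E[\Delta\phi+b^\top\nabla\phi]=0$ for all $\phi\in C_c^\infty$, with $\mathbb E|b|^2<\infty$. Then it has a density $\rho$ with $\sqrt\rho\in H^1$ and $4\|\nabla\sqrt\rho\|_2^2\le\mathbb E|b|^2$ [11].

Second, for $n\ge3$ and $f\in H^1(\mathbb R^n)$, the Sobolev inequality [12] gives

$$\|f\|_{2n/(n-2)}^2\le\frac4{n(n-2)}\,|S^n|^{-2/n}\,\|\nabla f\|_2^2 .$$

The area $|S^n|$ of the unit $n$-sphere exceeds the volume $\omega_n$ of the unit ball in $\mathbb R^n$. Together, these results give

$$\|\rho\|_{n/(n-2)}\le3n^{-2}\,\omega_n^{-2/n}\,\mathbb E|b|^2. \tag{10}$$

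**Proposition 3** (Lower Bound, Arbitrary Prices). *For every $F\in\mathbb R^{n\times n}$, every price has $\mathcal C(\pi)\ge n^{1/3}/21$.*

*Proof.* Since $\mathcal C\ge1$, we may assume $n\ge3$. Suppose $K^2=3\,\mathcal C(\pi)$ is finite. For unit vectors $v$, let $R_v=vv^\top+n^{-2}(I-vv^\top)$.

By (4), we may take $\|F\|$ as small as we wish in terms of $K$ and $n$. At $F=0$ we have $J^\star(R_v)<2\sqrt2$. By continuity of the Riccati solution, $J^\star(R_v)\le3$ for all $v$ when $F$ is small. Hence

$$\mathbb E\,\ell\le K^2,\qquad \ell=|x|^2+\tfrac12(v^\top\pi)^2+\tfrac12n^2|\pi_\perp|^2 .$$

Apply (3) to $\phi=\sqrt{y^2+K^2}$, where $y=v^\top x$. We have $|\phi'|\le1$, and Jensen's inequality gives $\mathbb E\phi''\ge1/(2\sqrt2K)$. For small $F$, it follows that $\mathbb E|\pi|\ge1/(3K)$.

Let $D=8K^3$ and

$$T_v=\big\{x:\ |x|\le D,\ \ 0<|\pi|\le D,\ \ n^2|\pi_\perp|^2\le D|\pi|\big\}.$$

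Each of $|x||\pi|$, $|\pi|^2$, and $n^2|\pi_\perp|^2$ is at most $2\ell$. Thus $|\pi|\le2\ell/D$ outside $T_v$, and for every $v$,

$$\mathbb E\big[|\pi|\mathbf 1_{T_v}\big]\ge\frac1{3K}-\frac1{4K}=\frac1{12K}. \tag{11}$$

Now fix $x$ with $\pi(x)\ne0$ and draw $v$ uniformly. Then $|\pi_\perp|^2/|\pi|^2$ has the Beta$(\frac{n-1}2,\frac12)$ law. Rescaling the Beta integral shows that this variable is at most $\alpha$ with probability at most $\alpha^{(n-1)/2}$. Taking $\alpha=D/(n^2|\pi|)$, the mean over $v$ of $\int_{T_v}|\pi|^{n/2}dx$ is at most $\omega_nD^{3n/2}n^{1-n}$. Some $v$ therefore satisfies

$$\|\pi\mathbf 1_{T_v}\|_{n/2}\le\omega_n^{2/n}D^3n^{2/n-2}.$$

For this $v$ and small $F$, the field $b=2Fx-R_v^{-1}\pi$ has $\mathbb E|b|^2\le3n^2K^2$. Hölder's inequality with (10) and (11) gives

$$\frac1{12K}\le9K^2D^3n^{2/n-2}.$$

As $n^{2/n}\le3^{2/3}$, we obtain $n^2\le55296\cdot3^{2/3}K^{12}\le(7K^2)^6$. This is the claim. ∎

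### B. The scalar case

For $n=1$, the normalization in (1) loses no generality. For the system $de=(-ae+Bu)\,dt+\sigma\,dw$ with state cost $Qe^2$, the cubic price corresponds to the incentive

$$p(e,u)=-\frac{2QB}{3\sigma^2}\,e^3u .$$

We prove the lower bound in a form that covers offsets and sampling. Consider the systems with drift $b(x)=g-ax-\pi(x)/(2R)$ and

$$dx=b(x)\,dt+dw\quad(\delta=0),\qquad x_{k+1}=x_k+\delta\,b(x_k)+\sqrt\delta\,w_k\quad(\delta>0), \tag{12}$$

where the $w_k$ are independent standard Gaussians. Again $J$ is the mean of $\ell$ under the invariant law, and is infinite if there is none. The scaling (4) maps $(a,g,\delta)$ to $(\lambda^2a,\lambda g,\lambda^{-2}\delta)$.

**Lemma 2** (Scalar Lower Bound). *Let $J_j$ be the cost for (12) with parameters $(a_j,g_j,\delta_j)\to0$. Suppose that prices $\pi_j$ satisfy $\limsup_jJ_j(\pi_j,R)\le c\sqrt{2R}$ for every $R>0$. Then $c\ge c_1$.*

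*Proof.* We may assume $c<3$.

*Step 1: Passing to the limit.* Fix $R$. For large $j$, the invariant laws $\mu_j$ have bounded $\mathbb Ex^2$ and $\mathbb Eb_j^2$. Their characteristic functions satisfy

$$\frac{e^{\delta_j\xi^2/2}-1}{\delta_j}\,\hat\mu_j(\xi)=\mathbb E\Big[e^{i\xi x}\,\frac{e^{i\delta_j\xi b_j}-1}{\delta_j}\Big], \tag{13}$$

where the quotients are replaced by their limits if $\delta_j=0$. Hence $|\hat\mu_j(\xi)|\le\min\{1,\,2\,\mathbb E|b_j|/|\xi|\}$.

By tightness, dominated convergence, and Plancherel's theorem, the $\mu_j$ have densities $\rho_{j,R}$, and a subsequence converges in $L^2$ to a probability density $\rho_R$. Scheffé's lemma gives convergence in $L^1$. Thus $\sqrt{\rho_{j,R}}\to\psi_R:=\sqrt{\rho_R}$ in $L^2$. Along a further subsequence, $\pi_j\sqrt{\rho_{j,R}}$ converges weakly in $L^2$ to some $G_R$. A diagonal argument achieves this for all rational $R$ at once.

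The product $\pi_j\sqrt{\rho_{j,R}\,\rho_{j,1}}$ converges weakly in $L^1$ both to $G_R\psi_1$ and to $G_1\psi_R$. The right side of (13) differs from $i\xi\,\mathbb E[b_je^{i\xi x}]$ by at most $\delta_j\xi^2\,\mathbb Eb_j^2/2$. Taking limits gives

$$G_R\psi_1=G_1\psi_R,\qquad R\,\rho_R'=-G_R\psi_R. \tag{14}$$

So $\rho_R$ is bounded and absolutely continuous, and $\psi_R\in H^1$ with $2R|\psi_R'|\le|G_R|$. By lower semicontinuity of the cost,

$$\int\big(x^2\psi_R^2+2R\,\psi_R'^2-c\sqrt{2R}\,\psi_R^2\big)\,dx\le0. \tag{15}$$

*Step 2: A common potential.* On a half-line ending at $0$, the oscillator $-2R\,\partial_x^2+x^2$ has lowest Dirichlet eigenvalue $3\sqrt{2R}$. Every component of $\{\rho_R>0\}$ that does not contain $0$ therefore contributes positively to (15). So some component $\Omega_R$ contains $0$, and (15) remains true when restricted to $\Omega_R$.

On $\Omega_R\cap\Omega_1$, equation (14) gives $R(\log\rho_R)'=(\log\rho_1)'$. There, $\rho_R$ is a constant multiple of $\rho_1^{1/R}$. By continuity, the two densities vanish at the same finite endpoints. Hence $\Omega_R=\Omega_1=:\Omega$.

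On $\Omega$, set $V=\text{const}-\log\rho_1$, with the constant chosen so that $V\ge1$. With $\beta=1/R$, we have

$$\int_\Omega\Big(x^2+\frac\beta2V'^2\Big)e^{-\beta V}dx\le c\sqrt{2/\beta}\,Z(\beta),\qquad Z(\beta)=\int_\Omega e^{-\beta V}dx<\infty. \tag{16}$$

Dominated convergence extends this from rational to all $\beta>0$.

*Step 3: Averaging over costs.* A density bounded by $M$ has second moment at least $1/(12M^2)$. Taking $M=e^{-\beta}/Z$ and using (16) shows that $Z(\beta)$ is at most a constant times $\beta^{-1/4}e^{-\beta}$. For $s>3/4$, both sides of (16) are thus integrable against $\beta^{s-1}d\beta$. In particular,

$$I_1=\int_\Omega x^2V^{-s}dx\qquad\text{and}\qquad I_2=\int_\Omega V'^2V^{-s-1}dx$$

are finite.

We now integrate by parts, as in Weyl's proof of the uncertainty principle. The function $xe^{-\beta V}$ and its derivative are integrable on $\Omega$, and $V\to\infty$ at finite endpoints. Hence $Z=\beta\int_\Omega xV'e^{-\beta V}dx$. Tonelli's theorem and the Cauchy–Schwarz inequality give

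$$0<\int_0^\infty\beta^{s-3/2}Z\,d\beta\le\Gamma(s+\tfrac12)\int_\Omega|xV'|\,V^{-s-1/2}dx\le\Gamma(s+\tfrac12)\sqrt{I_1I_2}.$$

Integrating (16) against $\beta^{s-1}d\beta$ therefore yields

$$\Gamma(s)\sqrt{2s\,I_1I_2}\ \le\ \Gamma(s)\Big(I_1+\frac s2I_2\Big)\ \le\ c\sqrt2\,\Gamma(s+\tfrac12)\sqrt{I_1I_2}.$$

Thus $c\ge\sqrt s\,\Gamma(s)/\Gamma(s+\frac12)$, which tends to $c_1$ as $s\downarrow3/4$. ∎

#### 1) Continuous Time ($0<R<\infty$)

**Proposition 4** (Scalar Minimax Price). *Let $n=1$ and $F=-a$. For every $a\in\mathbb R$, every price has $\mathcal C(\pi)\ge c_1$. If $a\ge0$, the price $\pi^\circ(x)=\frac23x^3$ has $\mathcal C(\pi^\circ)=c_1$.*

*Proof.* For the lower bound, apply (4) with $\lambda_j\to0$. The rescaled benchmarks tend to $\sqrt{2R}$, so Lemma 2 applies with $c=\mathcal C(\pi)$.

For the upper bound, (4) leaves $\pi^\circ$ unchanged. We may thus fix $R=1$ and let $a\ge0$ vary. Write $c=c_1$. We must show $J\le cP$, where $P>0$ solves $P^2/2+2aP=1$.

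The steady-state density is proportional to $e^{-ax^2-x^4/6}$. Let $m=\mathbb Ex^2$. Using (3) with $\phi=x^2$ and with $\phi=x^4/6$ gives

$$\tfrac23\,\mathbb Ex^4=1-2am,\qquad J=2m-\tfrac23a\,\mathbb Ex^4=2(1+a^2)m-a.$$

Differentiating the density in $a$ gives $m'=m^2-\mathbb Ex^4=m^2+3am-\frac32$. Hence

$$2(1+a^2)\,J'=J^2+6a(2+a^2)J-8-3a^2. \tag{17}$$

The variable $z=4a/P$ increases from $0$ to $\infty$ with $a$. It satisfies

$$P^2=\frac2{1+z},\qquad aP=\frac z{2(1+z)},\qquad a^2=\frac{z^2}{8(1+z)},\qquad P'=-\frac4{2+z}.$$

At any point where $J=cP$, substituting into (17) gives

$$16(1+a^2)(1+z)^2(2+z)\,(J-cP)'=N(z),$$

where

$$\begin{aligned}N(z)={}&3(c-1)z^4+(62c-73)z^3+(16c^2+216c-262)z^2\\&+(48c^2+224c-320)z+32c^2+64c-128.\end{aligned}$$

Since $1.1708<c<1.1709$, we have $N'(z)\ge2z^3-\frac32z^2+24z+8>0$ for $z\ge0$.

At $a=0$, Proposition 1 gives $J=cP$. For $a>0$, the density is a Gaussian times a factor that decreases in $|x|$, so its even moments are at most those of the Gaussian. Thus $J\le1/(2a)+O(a^{-3})$ as $a\to\infty$, while $P\sim1/(2a)$. So $J<cP$ for large $a$.

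Suppose that $J>cP$ somewhere, and let $(a_1,a_2)$ be a maximal interval in $(0,\infty)$ on which this holds. Then $a_2<\infty$ and $J=cP$ at both ends. Moreover, $(J-cP)'\ge0$ at $a_1$ and $(J-cP)'\le0$ at $a_2$. This contradicts the strict monotonicity of $N$. ∎

The lower bound also holds with any constant offset $g$, because the rescaling sends $g$ to zero. The exact independence of $R$ in [1, Prop. 3] therefore has no counterpart over $R\in(0,\infty)$ in the noisy continuous-time model, however weak the noise.

Proposition 4 also limits the gain from incentives that are not prices. Any incentive with $p(x,0)\ge0$ must pay at least $Ru^2$ for the input chosen. For $a\ge0$, the leader's cost is then at least the LQR value $J^\star(R/2)\ge J^\star(R)/\sqrt2$. Even with knowledge of $R$, no such incentive improves on the cubic price by more than the factor $\sqrt2\,c_1<1.66$.

#### 2) Discrete Time with High Follower Cost ($R\to\infty$)

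We now take the integrator of [1, Prop. 4] with noise, $x_{k+1}=x_k+u_k+w_k$. The discrete Riccati equation gives $J^\star(R)=\frac12+\sqrt{\frac14+2R}$, attained by the bilinear incentive of that proposition. In discrete time, a cubic price causes overshoot at large errors, so we cap its gain.

**Proposition 5** (Discrete-Time Minimax Ratio). *For the noisy discrete-time integrator, as $\kappa\to\infty$ and $R_0/\kappa\to\infty$,*

$$\inf_\pi\ \sup_{R_0\le R\le\kappa R_0}\frac{J(\pi,R)}{J^\star(R)}\ \longrightarrow\ c_1 .$$

*The prices $\pi(x)=\min\{\frac23x^2,\,2R_0\}\,x$ attain this limit.*

*Proof.* For the lower bound, rescale with $\lambda^4=R_0\sqrt\kappa$. This gives (12) with $a=g=0$, $\delta\to0$, and $R\in[\kappa^{-1/2},\kappa^{1/2}]$. The benchmark tends to $\sqrt{2R}$. By Lemma 2, no subsequence of the minimax values has a limit below $c_1$.

For the upper bound, take any sequence of costs $R\in[R_0,\kappa R_0]$ and rescale with $\lambda^4=R$. The closed loop becomes

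$$x_{k+1}=(1-\delta f(x_k))\,x_k+\sqrt\delta\,w_k,\qquad f(x)=\min\{x^2/3,\,T\}.$$

Here $\delta=R^{-1/2}\to0$, $T=R_0/\sqrt R\to\infty$, and $\delta T\le1$. Once $T\ge2$, there are absolute constants $C,C'$ such that

$$\mathbb E[x_{k+1}^8\mid x_k=x]\le(1-\delta f(x))\,x^8+C\delta(1+x^6)\le(1-\delta)\,x^8+C'\delta .$$

An invariant law therefore exists and has $\mathbb Ex^8\le C'$.

By (13), every weak limit of these laws is the steady state of $dx=-\frac13x^3dt+dw$. The running cost is at most $x^2+\frac29x^6$, and equals it for $x^2\le3T$. Uniform integrability and Proposition 1 give $J\to c_1\sqrt2$, while $J^\star\to\sqrt2$. ∎

We close by comparing the two designs on the continuous-time integrator. The linear price $\theta x$, with $\theta>0$, costs $R/\theta+\theta/2$. Its best worst-case ratio over $[R_0,\kappa R_0]$ is $\frac12(\kappa^{1/4}+\kappa^{-1/4})$.

| Uncertainty $\kappa$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $\infty$ |
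|---|---|---|---|---|---|
| Best bilinear incentive | 1.17 | 1.74 | 2.90 | 5.05 | $\infty$ |
| Cubic price | 1.17 | 1.17 | 1.17 | 1.17 | 1.17 |

For $a>0$, a stabilizing linear price costs $(2R+\theta^2)/(4aR+2\theta)$. This does not tend to zero with $R$, whereas $J^\star$ does. The ratio of every bilinear incentive is again unbounded.

The advantage of the cubic price on the integrator is due to the noise. For $\dot x=u$, started at $x_0>0$ under a continuous price that is positive on $(0,x_0]$ and zero at $0$, the total cost is

$$\int_0^{x_0}\Big(\frac{2Rx^2}{\pi}+\pi\Big)dx\ \ge\ x_0^2\Big(\frac R\theta+\frac\theta2\Big),\qquad \theta=\frac2{x_0^2}\int_0^{x_0}\pi\,dx,$$

by the Cauchy–Schwarz inequality. The right side is the cost of the linear price $\theta x$. Without noise, every follower visits the same states, and one linear price does at least as well for all $R$.

## IV. Conclusion

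We have quantified the loss from fixing a price without knowing a myopic follower's cost. For stable or integrating scalar systems regulated to an equilibrium under white noise, the minimax loss is about 17%, and a cubic price attains it. For $n$ isotropic integrators, a cubic price is minimax among convex-gradient prices, and no price has a dimension-free guarantee. Three questions remain open.

*a) General prices in higher dimension:* For integrators, the minimax ratio over all prices lies between $n^{1/3}/21$ and $c_n$. We have not determined its order.

*b) Payments that are nonlinear in the input:* Our lower bounds on the competitive ratio apply to prices only. In the scalar case with $a\ge0$, nonlinear tariffs can improve on the cubic price by a factor below $1.66$, but the exact factor is unknown.

*c) Offsets and unstable systems:* The scalar lower bound covers both, while our upper bounds cover neither. A natural candidate for stable systems with an offset is a price that is cubic near the reference and has the slope of [1, Prop. 3] far from it.

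## References

[1] J. G. Matt, S. Bolognani, and F. Dörfler, "Optimal functional incentives for control: The linear-quadratic case with bilinear incentives," arXiv:2604.27770, 2026.

[2] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Autom. Control*, vol. 66, no. 8, pp. 3871–3878, 2021.

[3] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with regret minimization," arXiv:2604.05977, 2026.

[4] L. Zhang, Y. Li, G. Vasileiou, L. Xie, and S. Zhang, "Adaptive incentive design for linear-quadratic dynamic games: No-regret social coordination," arXiv:2610.13448, 2026.

[5] A. Güçlü, S. Bose, and T. Başar, "Learning under bounded manipulation for quadratic incentive design," arXiv:2611.26736, 2026.

[6] T. Başar and D. H. Cansever, "Robust incentive policies for stochastic decision problems in the presence of parametric uncertainty," *IFAC Proceedings Series*, 1985.

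[7] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," arXiv:2512.09129, 2025.

[8] L. Luo and D. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

[9] J. Carruth, "A bounded regret strategy for linear dynamics with unknown control," arXiv:2311.13365, 2023.

[10] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

[11] V. I. Bogachev and M. Röckner, "Regularity of invariant measures on finite and infinite dimensional spaces and applications," *J. Funct. Anal.*, vol. 133, pp. 168–223, 1995.

[12] G. Talenti, "Best constant in Sobolev inequality," *Ann. Mat. Pura Appl.*, vol. 110, pp. 353–372, 1976.
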